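\documentclass[10pt, a4paper]{article}

\usepackage{a4}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newcommand{\ind}[1]{\mathbb{I}_{[#1]}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the value of foresight in singular stochastic control: two sharp prophet inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much is gained in a singular control problem by knowing the whole future of the driving process. The main result, Theorem \ref{thm four}, concerns the discounted monotone follower problem with quadratic running cost and a constant non-negative intervention cost. For every L\'evy process of finite variance, the optimal adapted cost is at most four times the cost under perfect foresight, and four is best possible. In Section 2 the cost under foresight is expressed through a pathwise Gittins index. In Section 3 the second moment of this index, at an exponential horizon, is bounded on both sides in terms of a Wiener-Hopf factor. Section 4 contains the main result, its long-run version, and a non-sharp inequality for the costs $|x|^p$, $p>1$, when intervention is free. Section 5 treats irreversible investment with a decreasing discounted price of capital and an increasing concave profit of elasticity at most $1-\alpha$. There foresight multiplies the value by at most $\alpha^{-1/\alpha}$, whatever the driving process. This constant is best possible even for Cobb-Douglas profits driven by L\'evy processes.
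\end{abstract}

\section{Introduction}

Let $X$ be a L\'evy process, $r>0$ and $K\geq 0$. In the quadratic monotone follower problem an increasing process $\theta$ is chosen to minimise
\begin{equation}
J(\theta)=E_x\left[\int_0^\infty (X_t-\theta_t)^2e^{-rt}\,dt+K\int_{[0,\infty)}e^{-rt}\,d\theta_t\right]. \label{objective}
\end{equation}
Write $V(x)$ for the infimum over adapted controls and $V^\circ(x)$ for the infimum over all controls. The second is the cost of a `prophet' who sees the path of $X$ in advance. Part of $V$ is due to irreversibility and would be paid by the prophet too. The rest is due to ignorance of the future. We determine how large the second part can be.

The adapted problem goes back to \cite{BC}, \cite{BSW} and \cite{K81} and is now well understood. The optimal control is the running supremum of a Gittins index (see \cite{BEK}, \cite{Bank}). Sexton \cite{Sexton}, whose paper is our starting point, computed this index from the Wiener-Hopf factorisation for the monotone follower and for the irreversible investment problem of \cite{Bertola} and \cite{RS}. Barrier controls for general L\'evy processes are also shown to be optimal in \cite{NY} and, with state-dependent intervention costs, in \cite{MMO}. Warnings which arrive immediately before a jump are studied in \cite{BB}.

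In optimal stopping, comparisons with a prophet begin with \cite{KS}; see \cite{HK} for a survey. We know of no such result for (\ref{objective}). The obstacle is that the prophet's control is the isotonic regression of the path of $X$, whose law depends on first passage probabilities of the integral of $X$. Few of these are known (see \cite{AS}). Brownian motion with drift is treated in \cite{Burkhardt}. For processes without positive jumps, the regression is described by Bertoin's theorem on the Burgers equation \cite{Bertoin}. The distribution-free identities of \cite{SGP} require the values of the path, rather than its increments, to be exchangeable. The method used here allows jumps of both signs and does not require the law of the regression.

In Section 2 we show that the prophet's tracking error is the second moment of the Gittins index of a single path. In Section 3 we compare this moment with the Wiener-Hopf factor which solves the adapted problem. Suppose that $X$ starts at zero and has finite variance, let $T$ be an independent exponential time, and let $m$ and $v$ be the mean and variance of $-\inf_{t\leq T}X_t$. Theorem \ref{thm WH} states that
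\begin{equation*}
\frac v4+\frac{m^2}{12}\;\leq\; E\left[\Big(\inf_{0<t\leq T}\frac1t\int_0^tX_s\,ds\Big)^2\right]\;\leq\;\frac v3+\frac{m^2}{6}.
\end{equation*}
Two ideas are used in the proof. The first is an exact identity for the expected cost of joining two independent paths by a jump. The second is an interpolation between L\'evy processes along which one Wiener-Hopf factor stays fixed.

Section 4 contains the main result: if $X$ has finite variance then
\begin{equation*}
V(x)\leq 4V^\circ(x),
\end{equation*}
and no smaller constant will do. Thus no forecast can save more than three quarters of the cost. Suppose in addition that $K=0$, that $X$ drifts to $+\infty$, and that its overall infimum is square integrable and not identically zero. Then the limit of $V/V^\circ$ as $r\downarrow0$ lies in $[2,4)$. The limit is explicit when there are no positive jumps, and it equals $3$ for Brownian motion with drift. For $K=0$ we also prove a prophet inequality for even costs $c$ such that $c^{1/p}$ is convex for some $p>1$. We do not identify the best constant for these costs.

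In Section 5 we turn to irreversible investment. The profit is increasing and concave in capacity with elasticity at most $1-\alpha$, and the discounted price of capital is decreasing. We give an adapted control which earns at least the fraction $\alpha^{1/\alpha}$ of the prophet's profit on each path where that profit is finite. The solution in \cite{RS} and \cite{Sexton} is then used to show that this fraction cannot be improved, even in expectation and with L\'evy shocks. For the monotone follower, by contrast, even independent increments are not enough without stationarity (Remark \ref{rem stationary}).

We close this section by fixing notation. The filtration $\mathbb F$ satisfies the usual conditions, and $X$ is a L\'evy process with respect to $\mathbb F$ with $X_0=x$ under $P_x$. We write $P$ and $E$ when $x=0$. The running supremum and infimum are $\overline X$ and $\underline X$. The time $T$ is exponential with rate $r$ and independent of $\mathcal F_\infty$. We put
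\begin{equation*}
Y=-X,\qquad m=E[\overline Y_T],\qquad v=\mathrm{Var}(\overline Y_T).
\end{equation*}
By the duality lemma (\cite{Kyp}, Chapter 3), $(Y_{t-}-Y_{(t-s)-})_{s<t}$ has the law of $(Y_s)_{s<t}$ under $P$. In particular $\overline X_T-X_T$ has the law of $\overline Y_T$ under $P$. The words `increasing' and `decreasing' are meant in the weak sense.

\begin{definition}
A control is a non-negative, increasing, right-continuous process $\theta$ with $\theta_{0-}=0$ such that each $\theta_t$ is $\mathcal F_\infty$-measurable. The set of controls is $\mathcal A^\circ$ and the set of adapted controls is $\mathcal A$.
\end{definition}

\section{The pathwise Gittins index}

We begin with a deterministic path $y\in L^2[0,\ell)$, where $0<\ell<\infty$. Let
\begin{equation*}
D(y)=\inf_{\eta\text{ decreasing}}\int_0^\ell(y_t-\eta_t)^2\,dt,\qquad
\Gamma_t=\sup_{t<u\leq\ell}\frac1{u-t}\int_t^uy_s\,ds .
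\end{equation*}
Thus $\Gamma$ is the Gittins index of the reward stream $y$. For $z\in\R$ put
\begin{equation*}
M_t(z)=\max_{t\leq u\leq \ell}\int_t^u(y_s-z)\,ds,\qquad
\Lambda(z)=\int_0^\ell(y_t-z)^+\,dt-M_0(z).
\end{equation*}
A quadratic cost is split into levels by the elementary identity
\begin{equation}
(a-b)^2=2\int_\R\left((a-z)^+-(a-z)\ind{b>z}\right)dz, \label{layers}
\end{equation}
whose integrand is non-negative. The description of the minimiser in the next result is classical in isotonic regression, and the last step of the proof is Riesz's rising sun argument.

\begin{proposition}\label{prop path}
We have
\begin{equation*}
D(y)=2\int_\R\Lambda(z)\,dz=\int_0^\ell(\Gamma_t-y_t)^2\,dt .
\end{equation*}
The infimum $D(y)$ is attained by the right derivative $\widehat y$ of the least concave majorant of $t\mapsto\int_0^ty_s\,ds$.
\end{proposition}

\begin{proof}
If $\eta$ is decreasing then $\{t:\eta_t>z\}$ is an initial interval, so
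\begin{equation*}
\int_0^\ell(y_t-z)\ind{\eta_t>z}\,dt\leq M_0(z).
\end{equation*}
For $\eta=\widehat y$ this interval ends at the first maximiser of $u\mapsto\int_0^u(y_s-z)\,ds$, so equality holds for every $z$. Now (\ref{layers}) gives the first identity and the optimality of $\widehat y$.

The function $t\mapsto M_t(z)$ is absolutely continuous and vanishes at $\ell$. It is positive exactly where $\Gamma_t>z$. On that set its derivative is $z-y_t$ almost everywhere, and on its zero set the derivative vanishes almost everywhere. Hence $M_0(z)=\int_0^\ell(y_t-z)\ind{\Gamma_t>z}\,dt$, and (\ref{layers}) with $b=\Gamma_t$ gives the second identity.
\end{proof}

The next result gives the extra cost of following two pieces of a path with a single monotone function.

\begin{proposition}\label{prop glue}
Let $0<s<\ell$ and $M^-(z)=\max_{0\leq u\leq s}\int_u^s(z-y_t)\,dt$. Then
\begin{equation*}
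D(y)=D(y|_{[0,s)})+D(y|_{[s,\ell)})+2\int_\R M^-(z)\wedge M_s(z)\,dz .
\end{equation*}
\end{proposition}

\begin{proof}
Let $S=\int_0^s(y_t-z)\,dt$. Then $M_0(z)=S+M^-(z)\vee M_s(z)$. The corresponding maxima for the two pieces are $S+M^-(z)$ and $M_s(z)$. Their sum exceeds $M_0(z)$ by $M^-(z)\wedge M_s(z)$, and the result follows from Proposition \ref{prop path}.
\end{proof}

We now apply this to $Y$ under $P$. For $0<t\leq\infty$ let
\begin{equation*}
Z_t=\sup_{0<u<t}\frac1u\int_0^uY_s\,ds,
\end{equation*}
so that $0\leq Z_t\leq\overline Y_t$. Define
\begin{equation*}
\rho=rE\left[D(Y|_{[0,T)})\right],\qquad
\rho^\circ=E\left[\inf_{\eta\text{ decreasing}}\int_0^\infty(Y_t-\eta_t)^2re^{-rt}\,dt\right].
\end{equation*}
Here $\rho^\circ$ is the tracking error of a prophet who may choose the initial level freely, and $\rho$ is the error of one who is also told $T$.

\begin{corollary}\label{cor index}
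If $E[X_1^2]<\infty$ then $\rho=E[Z_T^2]$ and $\rho\leq\rho^\circ\leq E[Z_\infty^2]$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop path} on $[0,T)$. Given $T>t$, the variable $\Gamma_t-Y_t$ has the law of $Z_T$, and so $\rho=E[Z_T^2]$. After the time change $s=1-e^{-rt}$, the same argument shows that $\rho^\circ$ is the second moment of the discounted index
\begin{equation*}
Z^{(r)}=\sup_{u>0}\frac{\int_0^ue^{-rs}Y_s\,ds}{\int_0^ue^{-rs}\,ds}\geq 0.
\end{equation*}
If $Z_\infty<\infty$ then $\int_0^u(Y_s-Z_\infty)\,ds\leq0$ for all $u$. Integration by parts gives $\int_0^ue^{-rs}(Y_s-Z_\infty)\,ds\leq 0$, so $Z^{(r)}\leq Z_\infty$. Finally, the minimiser $\eta$ in $\rho^\circ$ does not depend on $T$, and therefore $\rho\leq rE[\int_0^T(Y_t-\eta_t)^2\,dt]=\rho^\circ$.
\end{proof}

\section{Bounds via the Wiener-Hopf factorisation}

This section is devoted to the following estimate.

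\begin{theorem}\label{thm WH}
Suppose that $E[X_1^2]<\infty$. Then $m^2\leq v$ and
\begin{equation}
\frac v4+\frac{m^2}{12}\leq E[Z_T^2]\leq\frac v3+\frac{m^2}6. \label{two sided}
\end{equation}
If moreover no upward jump of $X$ exceeds $h\geq 0$, then
\begin{equation}
E[Z_T^2]\leq\frac v4+\frac{m^2}{12}+\frac{hm}2+E[(X_T^-)^2]. \label{refined}
\end{equation}
\end{theorem}

Until the last step of the proof, $Y$ is a compound Poisson process whose L\'evy measure $\nu$ has bounded support. In particular $\overline Y_T$ has moments of all orders. Put $\lambda=r+\nu(\R)$ and
\begin{equation*}
A\varphi(x)=\lambda\varphi(x)-\int\varphi(x+\xi)\,\nu(d\xi).
\end{equation*}
Let $M(z)=\max_{0\leq t\leq T}\int_0^t(Y_s-z)\,ds$. A tilde marks quantities built from an independent copy of $(Y,T)$. The central object is
\begin{equation}
W(x)=E\int_\R M(z)\wedge\widetilde M(-x-z)\,dz,\qquad x\in\R. \label{def W}
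\end{equation}
We shall see in (\ref{glue law}) that $2W(x)$ is the expected cost of joining two independent killed paths by a jump of size $x$.

\begin{proposition}\label{prop W}
The function $W$ has at most quadratic growth and is continuously differentiable. Its derivative $w$ is non-negative, increasing and convex. Moreover $rW(0)\leq E[(Y_T^+)^2]$.
\end{proposition}

\begin{proof}
For $a>0$ we have $M(z)>a$ if and only if
\begin{equation*}
z<\zeta(a):=\sup_{0<t\leq T}\frac1t\Big(\int_0^tY_s\,ds-a\Big).
\end{equation*}
Hence $W(x)=E\int_0^\infty(x+\zeta(a)+\widetilde\zeta(a))^+\,da=\int_{-\infty}^xw(u)\,du$, where $w(u)$ is the expected length of $\{a>0:u+\zeta(a)+\widetilde\zeta(a)>0\}$. Solving this inequality for $a$ gives
\begin{equation*}
w(u)=E\left[\sup_{0<t\leq T,\;0<s\leq\widetilde T}\frac{st}{s+t}\Big(u+\frac1t\int_0^tY_y\,dy+\frac1s\int_0^s\widetilde Y_y\,dy\Big)^+\right].
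\end{equation*}
This is increasing and convex in $u$, and it is at most $E[T(u+\overline Y_T+\sup_{s\leq \widetilde T}\widetilde Y_s)^+]$. The first two assertions follow. For the last,
\begin{equation*}
W(0)\leq2\int_0^\infty E[M(z)]\,dz\leq2\int_0^\infty E\int_0^T(Y_t-z)^+\,dt\,dz=\frac1rE[(Y_T^+)^2]. \qedhere
\end{equation*}
\end{proof}

Although $W$ is not explicit, it satisfies an exact equation on the positive half-line.

\begin{proposition}\label{prop cubic}
Let $\varphi(x)=xW(x)$. There is a constant $c_0$ such that
\begin{equation}
A\varphi(x)=\frac{x^3}6-\rho x-c_0\qquad\text{for all }x\geq0. \label{cubic}
\end{equation}
\end{proposition}

\begin{proof}
Let $H(a,z)=P(M(z)>a)$ for $a\geq0$. Let $\tau$ be the first time at which $Y$ jumps or is killed, so that $\tau$ is exponential with rate $\lambda$. Then $M(z)=(N-z\tau)^+$, where $N$ is independent of $\tau$, vanishes with probability $r/\lambda$, and is a copy of $M(z-\xi)$ with probability $\nu(d\xi)/\lambda$. Thus
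\begin{equation*}
H(a,z)=\int_0^\infty\lambda e^{-\lambda t}P(N>a+zt)\,dt .
\end{equation*}
For $z\neq0$ this is absolutely continuous in $a\geq 0$, and for almost every $a$
\begin{equation}
z\,\partial_aH(a,z)=\lambda H(a,z)-\int H(a,z-\xi)\,\nu(d\xi). \label{backward}
\end{equation}

By definition $W(x)=\int_\R\int_0^\infty H(a,z)H(a,-x-z)\,da\,dz$. The integrand is unchanged by the reflection $z\mapsto-x-z$, and so
\begin{equation*}
\varphi(x)=-2\int_\R\int_0^\infty zH(a,z)H(a,-x-z)\,da\,dz .
\end{equation*}
This integral converges absolutely, with a bound that is locally uniform in $x$. Indeed the minimum in (\ref{def W}) is at most $T(\overline Y_T-z)^+$ and vanishes unless $z>-x-\sup_{s\leq\widetilde T}\widetilde Y_s$. We may therefore apply $A$ under the integral. Using (\ref{backward}) at the point $-x-z$, and then the reflection once more, we obtain
\begin{align*}
A\varphi(x)&=-2\int_\R z(-x-z)\int_0^\infty H(a,z)\,\partial_aH(a,-x-z)\,da\,dz\\
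&=-\int_\R z(-x-z)\int_0^\infty\partial_a\big(H(a,z)H(a,-x-z)\big)\,da\,dz\\
&=\int_\R z(-x-z)H(0,z)H(0,-x-z)\,dz .
\end{align*}
Now $H(0,z)=P(Z_T>z)$, which equals one for $z<0$. Let $x\geq0$. The interval $(-x,0)$ contributes $x^3/6$ to the last integral. Each of the two remaining half-lines contributes $-\int_0^\infty z(x+z)P(Z_T>z)\,dz$. Since $2\int_0^\infty zP(Z_T>z)\,dz=\rho$, this proves (\ref{cubic}).
\end{proof}

The function $W$ also describes how $\rho=\rho(\nu,r)$ changes with the L\'evy measure. The proof uses the usual perturbation formula for Poisson processes (\cite{LP}, Chapter 19).

\begin{proposition}\label{prop derivative}
Let $\nu_0,\nu_1$ be finite L\'evy measures with bounded support. Put $\nu_\varepsilon=(1-\varepsilon)\nu_0+\varepsilon\nu_1$ for $0\leq\varepsilon\leq 1$, and let $W_\varepsilon$ be the function (\ref{def W}) for $\nu_\varepsilon$. Then
\begin{equation}
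\frac d{d\varepsilon}\rho(\nu_\varepsilon,r)=2\int\big(W_\varepsilon(x)-W_\varepsilon(0)\big)\,(\nu_1-\nu_0)(dx). \label{russo}
\end{equation}
Furthermore, $AW(0)=0$ for every finite $\nu$ with bounded support.
\end{proposition}

\begin{proof}
Let $Q(t)=E[D(Y|_{[0,t)})]$, so that $\rho=\int_0^\infty r^2e^{-rt}Q(t)\,dt$. Let $Q_x(s,t)$ be the expected value of $D$ for the path $Y+x\mathbb I_{[s,\infty)}$ on $[0,s+t)$. Cut this path at $s$ and apply Proposition \ref{prop glue}. Adding a constant to a path does not change $D$, and the increments before $s$, read backwards, form an independent copy of $Y$. Writing the level as $Y_s+x+z$ we find
\begin{equation}
E[Q_x(\widetilde T,T)]=2E[Q(T)]+2W(x). \label{glue law}
\end{equation}

For the L\'evy measure $\nu_\varepsilon$ we have
\begin{equation*}
Q(t)=e^{-t\nu_\varepsilon(\R)}\sum_{n\geq1}\frac1{n!}\int_{([0,t)\times\R)^n}D\Big(\sum_{i=1}^n\xi_i\mathbb I_{[s_i,t)}\Big)\prod_{i=1}^n ds_i\,\nu_\varepsilon(d\xi_i).
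\end{equation*}
The integrand is at most a constant times $n^2t$. Differentiating term by term gives
\begin{equation*}
\partial_\varepsilon Q(t)=\int_0^t\int\big(Q_x(s,t-s)-Q_0(s,t-s)\big)\,(\nu_1-\nu_0)(dx)\,ds ,
\end{equation*}
which is bounded by a polynomial in $t$, uniformly in $\varepsilon$. Integrating against $r^2e^{-rt}\,dt$ and using (\ref{glue law}) gives (\ref{russo}).

For fixed $\nu$, (\ref{glue law}) with $x=0$ gives
\begin{equation*}
\partial_r\rho=2E[Q(T)]-E[Q(\widetilde T+T)]=-2W(0).
\end{equation*}
A linear time change does not alter $Z_T$, so $\rho(a\nu,r)=\rho(\nu,r/a)$ for $a>0$. Differentiating at $a=1$ yields $\int(W(x)-W(0))\,\nu(dx)=rW(0)$, that is, $AW(0)=0$.
\end{proof}

We now use the Wiener-Hopf factorisation of the random walk with defective step law $\nu/\lambda$ (\cite{Feller}, XII.3 and XVIII.3). It states that
\begin{equation*}
\delta_0-\nu/\lambda=(\delta_0-F_+)*(\delta_0-F_-),
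\end{equation*}
where $F_+$ on $(0,\infty)$ and $F_-$ on $(-\infty,0]$ are the defective laws of the first strict ascending and weak descending ladder heights. Write $|\cdot|$ for total mass. Let $\Pi^+=F_+/(1-|F_+|)$, and let $\Pi^-$ be the reflection of $\lambda(1-|F_+|)F_-$, restricted to $(0,\infty)$. Then $A=A^+A^-$, where
\begin{equation}
\begin{split}
A^+\varphi(x)&=\varphi(x)-\int\big(\varphi(x+\xi)-\varphi(x)\big)\,\Pi^+(d\xi),\\
A^-\varphi(x)&=r\varphi(x)+\int\big(\varphi(x)-\varphi(x-s)\big)\,\Pi^-(ds).
\end{split}\label{factors}
\end{equation}
Both measures are finite with bounded support. If no downward jump of $Y$ exceeds $h$ in size, then $\Pi^-$ is carried by $(0,h]$. The law of $\overline Y_T$ is the compound geometric law $(1-|F_+|)\sum_{n\geq0}F_+^{*n}$, and hence
\begin{equation}
m=\int\xi\,\Pi^+(d\xi),\qquad v=\Sigma+m^2,\qquad\text{where }\Sigma=\int\xi^2\,\Pi^+(d\xi). \label{moments}
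\end{equation}

The next result uses only the algebraic form of the factorisation.

\begin{proposition}\label{prop f}
Suppose that $A=A^+A^-$, with $A^\pm$ given by (\ref{factors}) for some finite measures $\Pi^\pm$ on $(0,\infty)$ with bounded support. Let $\mu=\int\xi\,\Pi^+(d\xi)$ and $f=A^-W$. Then
\begin{equation}
\frac{x^2}8+\frac{\mu x}3\leq f(x)-f(0)\leq\frac{x^2}6+\frac{\mu x}2\qquad\text{for all }x\geq0. \label{f bounds}
\end{equation}
\end{proposition}

\begin{proof}
Put $F_+=\Pi^+/(1+|\Pi^+|)$ and let $I\geq 0$ have the law $(1-|F_+|)\sum_{n\geq 0}F_+^{*n}$. Then $E[I]=\mu$. A telescoping sum shows that $E[(A^+\psi)(x+I)]=\psi(x)$ for every $\psi$ of polynomial growth. Take $\psi=A^-\varphi$, where $\varphi(x)=xW(x)$. Since $I\geq0$, equation (\ref{cubic}) gives, for $x\geq0$,
\begin{equation*}
xf(x)+\int sW(x-s)\,\Pi^-(ds)=A^-\varphi(x)=\tfrac16E[(x+I)^3]-\rho(x+\mu)-c_0 .
\end{equation*}
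Differentiating, and writing $j(x)=\int s\,w(x-s)\,\Pi^-(ds)$, we obtain
\begin{equation}
xf'(x)+f(x)+j(x)=\tfrac12x^2+\mu x+\tfrac12E[I^2]-\rho,\qquad x\geq 0. \label{ode}
\end{equation}
The function $j$ is increasing because $w$ is. The function
\begin{equation}
f(x)-j(x)=rW(x)+\int\!\!\int_0^s\big(w(x-u)-w(x-s)\big)\,du\,\Pi^-(ds) \label{defect}
\end{equation}
is also increasing, because $W$ is increasing and $w$ is convex. Hence, with $F=f-f(0)$, we have $0\leq j(x)-j(0)\leq F(x)$ for $x\geq0$. Subtracting from (\ref{ode}) its value at zero gives
\begin{equation*}
xF'(x)+F(x)\leq\tfrac12x^2+\mu x\leq xF'(x)+2F(x).
\end{equation*}
The left-hand side is $(xF)'$ and the right-hand side is $(x^2F)'/x$. Integration gives (\ref{f bounds}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm WH}]
Step 1: We prove (\ref{two sided}) in the compound Poisson case. Let $A^+_\varepsilon$ be the operator $A^+$ with $\varepsilon\Pi^+$ in place of $\Pi^+$. Then
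\begin{equation*}
A^+_\varepsilon A^-=(1-\varepsilon)A^-+\varepsilon A .
\end{equation*}
The right-hand side is the operator associated with the killing rate $r$ and the L\'evy measure $\nu_\varepsilon=(1-\varepsilon)\nu_0+\varepsilon\nu$, where $\nu_0$ is the reflection of $\Pi^-$. Let $f_\varepsilon=A^-W_\varepsilon$. By (\ref{russo}),
\begin{equation*}
\frac d{d\varepsilon}\rho(\nu_\varepsilon,r)=2(A^--A)W_\varepsilon(0)=2\int\big(f_\varepsilon(\xi)-f_\varepsilon(0)\big)\,\Pi^+(d\xi).
\end{equation*}
Proposition \ref{prop f} applies to $\nu_\varepsilon$ with $\mu=\varepsilon m$, so
\begin{equation*}
\frac\Sigma4+\frac{2\varepsilon m^2}3\leq\frac d{d\varepsilon}\rho(\nu_\varepsilon,r)\leq\frac\Sigma3+\varepsilon m^2 .
\end{equation*}
At $\varepsilon=0$ the process is decreasing and $\rho$ vanishes. Integrating over $[0,1]$ gives $\Sigma/4+m^2/3\leq\rho\leq\Sigma/3+m^2/2$. By (\ref{moments}) this is (\ref{two sided}), and $m^2\leq v$.

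Step 2: We prove (\ref{refined}) in the compound Poisson case. Proposition \ref{prop derivative} gives $A^+f(0)=0$. Hence, by (\ref{f bounds}),
\begin{equation*}
f(0)=\int\big(f(\xi)-f(0)\big)\,\Pi^+(d\xi)\geq\frac\Sigma8+\frac{m^2}3 .
\end{equation*}
Put $x=0$ in (\ref{ode}), where $E[I^2]=\Sigma+2m^2$. This gives
\begin{equation*}
\rho=\frac\Sigma2+m^2-2f(0)+\big(f(0)-j(0)\big)\leq\frac\Sigma4+\frac{m^2}3+f(0)-j(0).
\end{equation*}
As $\Pi^-$ is carried by $(0,h]$, it follows from (\ref{defect}) that
\begin{equation*}
f(0)-j(0)\leq rW(0)+h\int\big(w(0)-w(-s)\big)\,\Pi^-(ds)\leq rW(0)+hf'(0).
\end{equation*}
Now $f'(0)\leq m/2$ by (\ref{f bounds}), and $rW(0)\leq E[(X_T^-)^2]$ by Proposition \ref{prop W}.

Step 3: We pass to a general process. The variables $Z_T$, $\overline Y_T$ and $Y_T^+$ are $1$-Lipschitz functions of the path in the supremum norm on $[0,T]$. All the moments in the theorem are therefore continuous for the norm $E[\sup_{t\leq T}Y_t^2]^{1/2}$.

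Remove from $Y$ the compensated jumps whose modulus lies outside $(1/k,k]$. By Doob's inequality the error tends to zero in this norm as $k\to\infty$. What remains is a compound Poisson process with bounded jumps plus an independent process $at+\sigma B_t$, where $B$ is a Brownian motion. The latter is the limit in law of compound Poisson processes with jumps $\pm1/n$ at rates $n^2\sigma^2/2+na^\pm$. By Skorokhod's representation we may take the convergence to be almost sure and locally uniform. The fourth moments of the suprema over $[0,T]$ are bounded, so the convergence holds in norm as well. If $X$ has no upward jump above $h$, the downward jumps of these approximations to $Y$ have size at most $h\vee(1/n)$. Letting $n\to\infty$ and then $k\to\infty$ completes the proof.
\end{proof}

\section{Monotone follower problems}

We return to (\ref{objective}). The optimal adapted control in the next theorem is known (see \cite{Sexton}, Section 4, and \cite{NY}, Example 1). We derive it again because the comparison with the prophet is made level by level.

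\begin{theorem}\label{thm four}
Let $X$ be a L\'evy process with $E[X_1^2]<\infty$, and let $r>0$, $K\geq0$ and $x\in\R$. The control $\theta^*_t=(\overline X_t-m-rK/2)^+$ is optimal in $\mathcal A$, and
\begin{equation*}
V(x)-V^\circ(x)\leq\frac{3v}{4r},\qquad V(x)\leq4V^\circ(x).
\end{equation*}
The constant $4$ in the second inequality cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
First let $K=0$, so that $rJ(\theta)=E_x[(X_T-\theta_T)^2]$. Put $\xi_t=\overline X_t-m$. Let $\theta$ be adapted, increasing and right-continuous, let $z\in\R$, and put $\tau=\inf\{t:\theta_t>z\}$. Up to a null set $\{\theta_T>z\}=\{\tau<T\}$. On this event
\begin{equation*}
\overline X_T-X_T\geq\sup_{\tau\leq s\leq T}X_s-X_T ,
\end{equation*}
with equality when $\theta=\xi$. By the strong Markov property the right-hand side has conditional mean $m$. Hence
\begin{equation*}
E_x[(X_T-z)\ind{\theta_T>z}]\leq E_x[(\xi_T-z)\ind{\theta_T>z}]\leq E_x[(\xi_T-z)^+],
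\end{equation*}
with equality throughout when $\theta=\xi$. Thus the smallest expected value of the integrand in (\ref{layers}), for $a=X_T$ and $b=\theta_T$, is
\begin{equation*}
L(z)=E_x[(X_T-z)^+]-E_x[(\xi_T-z)^+].
\end{equation*}
It is attained by $\xi$ for every $z$. Without adaptedness the smallest value is
\begin{equation*}
L^\circ(z)=E_x[(X_T-z)^+]-E_x\Big[\max_{0\leq s\leq\infty}\int_s^\infty(X_t-z)re^{-rt}\,dt\Big].
\end{equation*}
By Proposition \ref{prop path}, applied to $Y$ after the time change $s=1-e^{-rt}$, a single increasing process $\widehat X$ attains this value for almost every $z$. Therefore
\begin{equation*}
0\leq L^\circ(z)\leq L(z)\leq E_x[(X_T-z)^-],\qquad 2\int_\R L=v,\qquad2\int_\R L^\circ=\rho^\circ ,
\end{equation*}
where the upper bound on $L$ comes from a constant $\theta>z$.

Controls are non-negative, so for every control the levels $z<0$ contribute $E_x[(X_T^-)^2]$ to $rJ$. At the levels $z\geq0$ the controls $\xi^+$ and $\widehat X^+$ attain $L$ and $L^\circ$. Hence $\xi^+$ is optimal in $\mathcal A$ and
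\begin{equation}
rV(x)=E_x[(X_T^-)^2]+2\int_0^\infty L,\qquad rV^\circ(x)=E_x[(X_T^-)^2]+2\int_0^\infty L^\circ . \label{values}
\end{equation}
In particular $r(V-V^\circ)\leq v-\rho^\circ$.

For general $K$ put $k=rK/2$. Since $\int_{[0,\infty)} e^{-rt}\,d\theta_t=\int_0^\infty re^{-rt}\theta_t\,dt$,
\begin{equation*}
rJ(\theta)=E_x[(X_T-k-\theta_T)^2]+2kE_x[X_T]-k^2 .
\end{equation*}
Up to a constant this is the previous problem started at $x-k$. So $\theta^*$ is optimal and again $r(V-V^\circ)\leq v-\rho^\circ$. Also $rV^\circ\geq\rho^\circ$, because the intervention cost is non-negative. Corollary \ref{cor index} and Theorem \ref{thm WH} give $\rho^\circ\geq v/4$. Thus
\begin{equation*}
r(V-V^\circ)\leq\tfrac34v\leq3\rho^\circ\leq3rV^\circ .
\end{equation*}
That $4$ is best possible is shown in Example \ref{ex sharp} below.
\end{proof}

A controller with any enlargement of $\mathbb F$ has a value between $V^\circ$ and $V$, so the theorem covers every form of partial foresight. As the discount rate vanishes there is a lower bound on the gain as well.

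\begin{corollary}\label{cor long run}
Let $K=0$. Suppose that $E[X_1^2]<\infty$, $E[X_1]>0$ and $0<E[\underline X_\infty^2]<\infty$. Let $\beta=E[\underline X_\infty]^2/\mathrm{Var}(\underline X_\infty)$. Then $0<\beta\leq1$, the limit $\mathcal R=\lim_{r\downarrow0}V(x)/V^\circ(x)$ exists and does not depend on $x$, and
\begin{equation*}
2\leq\frac6{2+\beta}\leq\mathcal R\leq\frac{12}{3+\beta}<4 .
\end{equation*}
If $X$ has no positive jumps then $\mathcal R=12/(3+\beta)$.
\end{corollary}

\begin{proof}
By (\ref{values}) and the bounds preceding it, both $rV(x)-v$ and $rV^\circ(x)-\rho^\circ$ lie between $0$ and $E_x[(X_T^-)^2]$. Realise $T$ as a fixed exponential variable divided by $r$. As $r\downarrow0$, dominated convergence gives $E_x[(X_T^-)^2]\to0$, $m\to-E[\underline X_\infty]$, $v\to\mathrm{Var}(\underline X_\infty)$ and $E[Z_T^2]\to E[Z_\infty^2]$. By Corollary \ref{cor index}, $\rho^\circ\to E[Z_\infty^2]$ too. Now pass to the limit in Theorem \ref{thm WH}, taking $h=0$ for the last assertion.
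\end{proof}

The case without positive jumps is the setting of \cite{Bertoin}, and for Brownian motion the law of $Z_\infty$ can be obtained from \cite{Burkhardt}.

\begin{example}[The ratios $4$, $3$ and $2$]\label{ex sharp}
Let $X_t=t-N_t$, where $N$ is a Poisson process of rate $\varepsilon\in(0,1)$. By the Pollaczek-Khinchine formula, $-\underline X_\infty$ is a sum of independent uniform variables on $(0,1)$, and their number is geometric with mean $\varepsilon/(1-\varepsilon)$. This gives $\beta=3\varepsilon/(4-\varepsilon)$ and
\begin{equation*}
\mathcal R=4-\varepsilon .
\end{equation*}
So the constant in Theorem \ref{thm four} is best possible. By a linear time change this is true for each fixed $r$.

If $X$ is a Brownian motion with positive drift then $-\underline X_\infty$ is exponential. Hence $\beta=1$ and $\mathcal R=3$.

Finally let $X_t=aN_t-t$, where $N$ has rate one and $a\geq2$. Let $\zeta$ be the first jump time. As $a\to\infty$, the variables $-\underline X_\infty$ and $Z_\infty$ decrease to $\zeta$ and $\zeta/2$. Hence $\mathcal R=\mathrm{Var}(\underline X_\infty)/E[Z_\infty^2]\to2$, and the lower bound $2$ is also best possible.
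\end{example}

\begin{remark}\label{rem stationary}
Independent increments are not enough for Theorem \ref{thm four}. Let $K=0$ and $X_t=1-B\ind{t\geq\delta}$ in its own filtration, where $B$ is Bernoulli with mean $\varepsilon=1-e^{-r\delta}$. The prophet can take $\theta\equiv1-B$, so $rV^\circ\leq\varepsilon^2$. An adapted control is deterministic before $\delta$. With $a=\theta_{\delta-}\wedge1$ it satisfies
\begin{equation*}
rJ(\theta)\geq\varepsilon(1-a)^2+\varepsilon(1-\varepsilon)a^2\geq\varepsilon(1-\varepsilon)/2 .
\end{equation*}
The ratio is therefore unbounded as $\varepsilon\downarrow0$.
\end{remark}

Proposition \ref{prop cubic} relies on the cost being quadratic. For other costs a different argument gives a prophet inequality with a larger constant. It uses the double conditioning of Rota \cite{Rota}. Let $V_c(x)$ and $V_c^\circ(x)$ be the infima of $E_x[\int_0^\infty c(X_t-\theta_t)e^{-rt}\,dt]$ over $\mathcal A$ and $\mathcal A^\circ$.

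\begin{theorem}\label{thm general}
Let $X$ be any L\'evy process, $p>1$ and $q=p/(p-1)$. Suppose that $c:\R\to[0,\infty)$ is even and that $c^{1/p}$ is convex. Then
\begin{equation*}
V_c(x)\leq(1+q^{2p})\,V^\circ_{c(2\,\cdot)}(x).
\end{equation*}
In particular $V_c\leq2^p(1+q^{2p})V^\circ_c$ when $c(y)=|y|^p$.
\end{theorem}

\begin{proof}
We may assume that $c$ is not constant. Let $S$ be an independent copy of $T$. Take $\theta\in\mathcal A^\circ$, put $R=X-\theta$, and suppose that $E_x[c(2R_S)]<\infty$. Then $R_S$ is integrable. Consider the killed paths
\begin{equation*}
U=(Y_{S+t}-Y_S)_{t<T},\qquad\widetilde U=(Y_{S-}-Y_{(S-t)-})_{t<S},
\end{equation*}
each sent to a cemetery state at its lifetime. Both have the law of $(Y_t)_{t<T}$ under $P$. Choose functionals with $\phi(U)=E_x[R_S\,|\,U]$ and $\widetilde\phi(\widetilde U)=E_x[R_S\,|\,\widetilde U]$, and put $\Psi=\phi(U)-\widetilde\phi(U)$. Since $c$ is even and convex, $E_x[c(\Psi)]\leq E_x[c(2R_S)]$.

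Let $g\geq0$ be bounded and measurable with bounded support, and zero at the cemetery. As $\theta$ is increasing, $R_s-R_{s+t}\geq Y_{s+t}-Y_s$. Hence
\begin{equation*}
E_x[\Psi g(U_t)]=\int_0^\infty re^{-r(s+t)}E_x\big[(R_s-R_{s+t})\,g(Y_{s+t}-Y_s)\big]\,ds\geq E_x[U_t\,g(U_t)].
\end{equation*}
So $U_t\leq E_x[\Psi\,|\,U_t]$ on $\{t<T\}$. Let $\chi=c(\Psi)^{1/p}$. By Jensen's inequality and the Markov property of $U$, on $\{t<T\}$ we have
\begin{equation*}
c(U_t^+)^{1/p}\leq E_x[\chi\,|\,U_t]=E_x\big[\,E_x[\chi\,|\,U_s,\,s\geq t]\;\big|\;U_s,\,s\leq t\,\big].
\end{equation*}
Take the supremum over rational $t$. Apply Doob's $L^p$ inequality first to the inner, decreasing family of $\sigma$-fields and then to the outer, increasing one. This gives $E[c(\overline Y_T)]\leq q^{2p}E_x[c(2R_S)]$.

The adapted control $(\overline X_t)^+$ has error $(\overline X_t-X_t)\vee X_t^-$, and $X_t^-\leq|R_t|$ because $\theta\geq0$. Therefore $rV_c(x)\leq E[c(\overline Y_T)]+E_x[c(2R_S)]$, and the result follows.
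\end{proof}

\section{Irreversible investment problems}

In this section a firm with capacity $\theta$ has revenue and cost
\begin{equation*}
R(\theta)=\int_0^\infty\pi_t(\theta_t)e^{-rt}\,dt,\qquad C(\theta)=\int_{[0,\infty)}k_te^{-rt}\,d\theta_t .
\end{equation*}
The profit rate $\pi$ may depend on any adapted process. We fix $\alpha\in(0,1)$.

\medskip\noindent\textbf{Assumptions}.
\begin{enumerate}
\item[1)] For each $l\geq0$ the process $\pi_t(l)$ is progressively measurable, and $\int_0^\infty\pi_t(1)e^{-rt}\,dt<\infty$.
\item[2)] The function $l\mapsto\pi_t(l)$ is continuous, increasing and concave with $\pi_t(0)=0$. Its elasticity is at most $1-\alpha$, that is, $\pi_t(al)\geq a^{1-\alpha}\pi_t(l)$ for $0\leq a\leq1$.
\item[3)] The discounted price $\kappa_t=k_te^{-rt}$ is adapted, right-continuous, strictly positive and decreasing, and $E[k_0]<\infty$.
\end{enumerate}

Let $U$ be the pathwise supremum of $R-C$ over bounded increasing paths, and let $V^\circ=E[U]$. Let $V$ be the supremum of $E[R(\theta)-C(\theta)]$ over bounded $\theta\in\mathcal A$.

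Write $\pi_t'$ for the right derivative in $l$. For $l>0$ define
\begin{equation*}
B_t(l)=\int_0^t\pi_s'(l)e^{-rs}\,ds,\qquad\tau(l)=\inf\{t:B_t(l)-B_s(l)>\kappa_s\text{ for some }s\leq t\}.
\end{equation*}
At time $\tau(l)$ the $l$-th unit of capacity would have paid for itself had it been bought at some earlier time. These stopping times increase with $l$. Let $\vartheta_t$ be the length of $\{l:\tau(l)\leq t\}$. Assumption 2 gives $\pi'_t(l)\leq\pi_t(l)/l$, which is at most $l^{-\alpha}\pi_t(1)$ for $l\geq 1$. So $B_\infty(l)$ is finite and tends to zero as $l\to\infty$, and hence $\vartheta\in\mathcal A$.

This is the break-even rule of online algorithms \cite{KMRS}, applied at each level. The constant below is familiar as well. With $p=1/\alpha$ it is the constant $p^p$ in the Garsia-Neveu inequality for the $p$-th moment of an increasing process (\cite{DM}, Chapter VI), which corresponds to a Cobb-Douglas profit with $\kappa$ constant. Similar constants occur in online allocation with power production costs \cite{HuangKim}.

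\begin{theorem}\label{thm invest}
Under Assumptions 1-3, the adapted control $\theta=\alpha^{1/\alpha}\vartheta$ satisfies
\begin{equation*}
R(\theta)-C(\theta)\geq\alpha^{1/\alpha}U
\end{equation*}
on every path with $U<\infty$. Moreover $V^\circ\leq\alpha^{-1/\alpha}V$. The last constant is best possible, even when $k\equiv1$ and $\pi_t(l)=l^{1-\alpha}e^{\alpha X_t}/(1-\alpha)$ for a L\'evy process $X$.
\end{theorem}

\begin{proof}
Fix a path and put $\kappa_\infty=0$. If a control first exceeds the level $l$ at time $s(l)\in[0,\infty]$, then by Fubini's theorem
\begin{equation}
R=\int_0^\infty\big(B_\infty(l)-B_{s(l)}(l)\big)\,dl,\qquad C=\int_0^\infty\kappa_{s(l)}\,dl . \label{levels}
\end{equation}
The function $s\mapsto B_s(l)+\kappa_s$ is lower semicontinuous on $[0,\infty]$. Let $\sigma(l)$ be its smallest minimiser. The increments of $B(l)$ decrease with $l$, so $\sigma$ is increasing. Let $\widehat\theta^n_t$ be the length of $\{l\leq n:\sigma(l)\leq t\}$. By (\ref{levels}), $\widehat\theta^n$ is optimal among paths bounded by $n$. Its revenue $R_n$ and cost $C_n$ are finite, and $U_n=R_n-C_n$ increases to $U$.

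Comparing $\widehat\theta^n$ with $a\widehat\theta^n$ gives $a^{1-\alpha}R_n-aC_n\leq R_n-C_n$ for $0<a<1$. Letting $a\uparrow1$ we obtain $C_n\leq(1-\alpha)R_n$, that is,
\begin{equation}
C_n\leq\frac{1-\alpha}\alpha U_n. \label{cost share}
\end{equation}

Next fix $l$ and omit it from the notation. If $\tau<t<\infty$, there is $s\leq t$ with $B_s+\kappa_s<B_t$, and so $\sigma<t$. Hence $\sigma\leq\tau$ and $\kappa_\tau\leq\kappa_\sigma$. Also $B_\tau\leq B_\sigma+\kappa_\sigma$, since otherwise continuity would give $t\in[\sigma,\tau)$ with $B_t-B_\sigma>\kappa_\sigma$. Integrating these inequalities over $l\leq n$ gives
\begin{equation*}
C(\vartheta\wedge n)\leq C_n,\qquad R(\vartheta\wedge n)\geq U_n .
\end{equation*}
Put $\gamma=\alpha^{1/\alpha}$, so that $\gamma^{1-\alpha}=\gamma/\alpha$. Assumption 2 and (\ref{cost share}) yield
\begin{equation*}
R\big(\gamma(\vartheta\wedge n)\big)-C\big(\gamma(\vartheta\wedge n)\big)\geq\frac\gamma\alpha U_n-\gamma\frac{1-\alpha}\alpha U_n=\gamma U_n .
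\end{equation*}
Taking expectations and letting $n\to\infty$ gives $V\geq\gamma V^\circ$. If $U<\infty$ then $C(\vartheta)<\infty$ by (\ref{cost share}), and the pathwise inequality follows by monotone convergence. The last assertion is proved in the next example.
\end{proof}

\begin{example}[Cobb-Douglas profit]
Let $k\equiv1$, $\pi_t(l)=l^{1-\alpha}e^{\alpha X_t}/(1-\alpha)$ and $X_0=0$. The control in Theorem \ref{thm invest} is
\begin{equation*}
\theta_t=\Big(\alpha\sup_{s\leq t}\int_s^te^{\alpha X_u-r(u-s)}\,du\Big)^{1/\alpha}.
\end{equation*}
Suppose that $X$ is a L\'evy process whose Laplace exponent $\psi(z)=\log E[e^{zX_1}]$ satisfies $\psi(1)<r$. By \cite{RS} (see also \cite{Sexton}, Section 5), the optimal adapted control is $\delta e^{\overline X_t}$, where $\delta^\alpha=E[e^{\alpha\underline X_T}]/r$. Since $\overline X_T$ and $X_T-\overline X_T$ are independent, its value is
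\begin{equation*}
V=\frac\alpha{1-\alpha}\,\delta\,E[e^{\overline X_T}].
\end{equation*}

Take $X_t=t-aN_t$, where $N$ is a Poisson process of rate $\lambda>1$. Then $\psi(z)=z-\lambda(1-e^{-az})$, and $\psi(1)<0$ for large $a$. The variable $\overline X_T$ is exponential with parameter $\Phi$, the positive root of $\psi(\Phi)=r$, and
\begin{equation*}
E[e^{\alpha\underline X_T}]=\frac r{r-\psi(\alpha)}\cdot\frac{\Phi-\alpha}\Phi
\end{equation*}
(\cite{Kyp}, Section 8.1). As $a\to\infty$ we have $\Phi\to r+\lambda$ and $\delta^\alpha\to1/(r+\lambda)$. Hence
\begin{equation*}
\lim_{r\downarrow0}\lim_{a\to\infty}V=\frac\alpha{1-\alpha}\cdot\frac{\lambda^{1-1/\alpha}}{\lambda-1}.
\end{equation*}
Let $\zeta$ be the first jump time of $N$. A prophet who invests only at time zero, and counts only the revenue before $\zeta$, obtains
\begin{equation*}
V^\circ\geq\frac\alpha{1-\alpha}E\Big[\Big(\int_0^\zeta e^{(\alpha-r)t}\,dt\Big)^{1/\alpha}\Big].
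\end{equation*}
This bound does not depend on $a$. As $r\downarrow0$ it increases to
\begin{equation*}
\frac\alpha{1-\alpha}\,\alpha^{-1/\alpha}\int_0^\infty\lambda e^{-(\lambda-1)t}(1-e^{-\alpha t})^{1/\alpha}\,dt .
\end{equation*}
The last integral is asymptotic to $1/(\lambda-1)$ as $\lambda\downarrow1$. Therefore $V^\circ/V$ comes arbitrarily close to $\alpha^{-1/\alpha}$.
\end{example}

\end{document}
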